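# Linear Queries in the Multi-Round Shuffle Model with a Single Message

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-round shuffle model of differential privacy (DP), frequency estimation over a large domain has error $\tilde\Theta(n^{1/4})$ with one message per user and $\tilde O(1)$ with $1+o(1)$ messages. We show that rounds can replace the extra messages. If honest users speak in $O(\log n)$ random batches and see the shuffled output of earlier batches, then *exactly one message per user in total* gives polylogarithmic error for frequency estimation, range counting, real summation, and 1-sparse vector summation.

More generally, we characterize every workload $W$ of linear queries by its *quadratic variation* $V(W)$. For counting queries, this is the square root of the crossing number of the best spanning path. For constant $\varepsilon$, error $\tilde O(V(W))$ is achievable with one message in $O(\log n)$ rounds, or robustly with $1+o(1)$ messages in two rounds. Conversely, if all users run the same program and send $2-\Omega(1)$ messages, the error is $\tilde\Omega(V(W))$ for the worst $n$, however many rounds are used.

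Finally, in the one-round private-coin setting of Luo, Wang, and Yi, with inverse-polynomial $\delta$ and failure probability, we prove that $1+o(1)$ messages force error $\omega(\log n)$. The gap that they left open therefore cannot be closed.

## 1 Introduction

### 1.1 Messages and rounds in shuffle-DP

Two distributions are *$(\varepsilon,\delta)$-close* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two datasets differing in one entry are $(\varepsilon,\delta)$-close. Throughout, $0<\varepsilon\le1$.

There are $n$ users, and user $i$ holds $x_i\in[B]=\{0,\dots,B-1\}$. All users run the same program with independent private coins. In each round, they hand messages from a countable set to a shuffler, which publishes the resulting multiset to the users and the analyzer, as in [5]. The sequence of multisets is the *transcript*, and it must be DP.

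A protocol has *message number* $m$ if, on every dataset, it sends at most $mn$ messages in expectation over all rounds. It is *single-message* if each user sends exactly one message in the whole execution. It is *robust* if honest users stay private when up to half of the users, fixed in advance, behave arbitrarily and collude with the analyzer.

In one round, single-message protocols have error $\Omega(n^{1/6})$ for real summation [3] and $\tilde\Omega(n^{1/4})$ for frequency estimation [14]. With $1+o(1)$ messages, both errors drop to $\tilde O(1)$ [15, 17]. Luo, Wang, and Yi [17] asked whether any natural problem is beyond the reach of $1+o(1)$ messages. We determine what this budget achieves for linear queries when rounds are allowed, and what the $o(1)$ contributes.

In the introduction, $\varepsilon$ is a constant, and $\delta$ and the failure probability $\beta$ are sufficiently small inverse polynomials. Tildes hide factors polylogarithmic in $n$, $B$, and the number of queries.

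### 1.2 Frequency Estimation

The task is to estimate $g_x=|\{i:x_i=x\}|$ for all $x$, with small maximum error. We give a single-message protocol with $O(\log n)$ rounds and error $\tilde O(1)$. Its analyzer takes $\tilde O(n)$ time, and then $\tilde O(1)$ time per query.

The protocols of [3, 17] hide each user under a *blanket* of random messages. These either replace real messages, which costs accuracy, or are sent in addition. Our protocol instead uses earlier batches to cut the domain into intervals of nearly equal population. Each user truthfully names a random interval containing its input, and is hidden by the users with nearby inputs.

This protocol relies on the other users being honest, so we do not claim that it is robust. Its logarithmic factors are large, and we make no claim of practical efficiency.

Two lower bounds complete the picture. Among *batched* protocols, a class that contains ours (Section 6.1), polylogarithmic error needs $\Omega(\log n/\log\log n)$ rounds. In one round, the trade-off of [17] is optimal up to a constant factor.

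| Messages per user | Rounds | Error | Reference |
|---|---|---|---|
| $1$ | $1$ | $\tilde\Theta(n^{1/4})$ | [14] |
| $1+\rho$ | $1$ | $O(\log n/\sqrt\rho)$ | [17] |
| $1+\rho$ | $1$ | $\Omega(\log n/\sqrt\rho)$ | Theorem 6.3 |
| $1$ | $O(\log n)$ | $O(\log^6 n)$ | Theorem 3.7 |
| $1$, batched | $r$ | $\Omega(n^{1/(4r)})-1$ | Theorem 6.1 |

*Table 1: Frequency estimation for $n\le B\le n^{O(1)}$. Here $\sqrt{\ln n/n}\le\rho\le\rho_0$ for a small constant $\rho_0$.*

### 1.3 Linear Queries

A *workload* $W$ is a finite set of functions $q:[B]\to\mathbb R$. A protocol has *error* $\alpha$ if, on every dataset, with probability at least $1-\beta$ it estimates all the sums $\sum_iq(x_i)$ to within $\alpha$. For a function $f$ on an ordered set, define

$$V(f)=\max_{z_0<\dots<z_k}\Big(\sum_{t=1}^k\big(f(z_t)-f(z_{t-1})\big)^2\Big)^{1/2},$$

and let

$$V(W)=\min_{\text{orderings of }[B]}\ \max_{q\in W}V(q).$$

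For 0/1-valued queries, $V(W)^2$ is the smallest crossing number of a spanning path [7].

**Main result** (Theorems 3.7, 4.1, and 5.3). *Fix any budget from a single message up to message number $2-\gamma$, for a constant $\gamma>0$, and allow any number of rounds. For every workload $W$, the optimal error, maximized over $n\le B$, is $\tilde\Theta(V(W))$. The upper bound holds for all $n$. It is attained with a single message in $O(\log n)$ rounds, and robustly with $1+o(1)$ messages in two rounds.*

For single-message protocols, the lower bound also holds at every $n\ge B/\varepsilon^2$ (Theorem 5.4). Here are some instances.

- Frequency estimation and one-dimensional range counting have $V\le\sqrt2$. Real summation, with inputs rounded to multiples of $1/n$, has $V=1$.
- In 1-sparse vector summation, a user holds an element and a weight in $[0,1]$. Rounding the weights and ordering the pairs lexicographically gives $V\le\sqrt2$. So one message gives error $\tilde O(1)$ in *every coordinate*. In high dimensions, [17] gives total squared error $\tilde O(n)$ in one round.
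- Halfspace counting on $B$ points in a fixed dimension $d\ge2$ has $V=O(B^{1/2-1/(2d)})$ [7]. This exponent is optimal for worst-case point sets even in central-DP [18].
- Estimating *two* large-domain histograms at once has error $\Omega(n^{1/4})$ with $2-\gamma$ messages and any number of rounds (Corollary 5.5).

## 2 Related Work

The optimal error of a workload is characterized, up to polylogarithmic factors, by hereditary discrepancy and factorization norms in central-DP with many users and in non-interactive local-DP [11, 19]. Our main result is an analogue for shuffle-DP with few messages. Lower bounds against few-message one-round protocols were known for particular problems, including selection, parity learning [8], and mean estimation [2]. The list in our proof of Theorem 5.3 is modeled on the reconstruction attack of [2]. Bounding error through the posterior of independent inputs goes back to [3], and Theorem 5.4 uses a tracing argument in the style of [10].

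Beimel et al. [5] showed that two shuffle rounds compute any functionality, given many messages and an honest majority. They also gave a two-round protocol for finding a common element with one message per round. Adaptively chosen local randomizers appear in [12]. Aamand et al. [1] use sequential shuffled batches for quantiles, with a rank-error guarantee of order at least $\sqrt n$. They require every batch to be private on its own, whereas we require privacy of the whole transcript.

One version of [6] states an $O(\log n)$ error bound for a one-round single-message protocol (Theorem 12 there). For worst-case counts over a large domain, that would contradict [14] as well as our Theorem 6.1, so we do not use it as a baseline.

Several ingredients are borrowed. That sampling and blending into a crowd yield DP was shown for a trusted curator in [13, 16]. Our probes adapt the level-sampling local-DP protocols of [4, 9]. Lemma 5.1 adapts the reweighting method of Chazelle and Welzl [7]. The first round of Section 4 is the protocol of [17] run on a sample.

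## 3 The Single-Message Protocol

Order $[B]$ so that $V(q)\le V(W)$ for all $q\in W$. For $\delta,\beta\in(0,1)$, set

$$\Lambda=\big\lceil\log_2\big(100\,nB|W|/(\delta\beta)\big)\big\rceil,\qquad h=4\Lambda.$$

To break ties, each user appends a random $3\Lambda$-bit *suffix* to its input, obtaining a *key* $z\in[2^h]$. The keys are distinct except with probability $2^{-\Lambda}$. We extend queries to keys by $q(z)=q(\min\{\lfloor z/2^{3\Lambda}\rfloor,B-1\})$, which preserves $V(q)$. We write $z[:i]$ for the first $i$ bits of $z$.

Let $V(f;I)$ be the variation of $f$ restricted to an interval $I$. Concatenating increasing sequences shows that, for disjoint intervals,

$$\sum_I V(f;I)^2\le V(f)^2.\tag{1}$$

### 3.1 Probes

Fix an $(8\Lambda+1)$-wise independent family of functions $s:[2^h]\to\{\pm1\}$, each described by $O(\Lambda^2)$ bits. A *probe* of a key $z$ is a triple $(i,s,\sigma)$, where $i\in\{1,\dots,h\}$ and $s$ are uniform. With probability $1/2$ the probe is *real*, and $\sigma=s(z[:i])$. Otherwise it is *blank*, and $\sigma$ is an independent uniform sign.

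Suppose that $z$ is known to lie in an interval $I$. Let $f_I(u)$ be the value of $f$ at the point of $I$ nearest to $u$. For an $i$-bit prefix $w$, let $\underline w$ be the smallest key that starts with $w$, and let $w^-$ be $w$ without its last bit. Define

$$d_i(w)=f_I(\underline w)-f_I(\underline{w^-}),\qquad \mathrm{Est}\big(f,I,(i,s,\sigma)\big)=f_I(0)+2h\sigma\sum_{w\in[2^i]}s(w)\,d_i(w).$$

**Lemma 3.1 (Accuracy of probes).** *Let $y_1,\dots,y_k$ be independent probes of fixed keys $z_t\in I_t$. For every $f$, except with probability $2^{-8\Lambda}$,*

$$\Big|\sum_t\big(\mathrm{Est}(f,I_t,y_t)-f(z_t)\big)\Big|\le O(\Lambda^{3/2})\Big(\sum_tV(f;I_t)^2\Big)^{1/2}.$$

*Proof.* We have $\mathbb E[\sigma s(w)\mid i]=\frac12\mathbb I[w=z[:i]]$. So the mean of the estimate is $f_I(0)+\sum_id_i(z[:i])$, which telescopes to $f(z)$.

For fixed $i$, $d_i(w)$ vanishes when $w$ ends in 0. The remaining values are increments of $f_I$ inside disjoint dyadic blocks. Hence $\sum_wd_i(w)^2\le V(f;I)^2$.

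Suppose first that the signs $s(w)$ are fully independent. By Hoeffding's inequality, $|\sum_ws(w)d_i(w)|$ has subgaussian norm $O(V(f;I))$, so the centered estimate has subgaussian norm $O(hV(f;I))$. For $p=8\Lambda$, the sum of the centered estimates then has $L_p$ norm $O(h\sqrt p)\,(\sum_tV(f;I_t)^2)^{1/2}$.

Since $p$ is even, the $p$-th moment is the expectation of a polynomial. Each of its monomials involves at most $p+1$ values of each hash function, so the moment is the same for our family. Markov's inequality finishes the proof. ∎

### 3.2 A tokens-on-a-tree mechanism

We use the balls-into-bins theorem of Luo, Wang, and Yi.

**Fact 3.2** ([17, Theorem 3.1]). *Throw $a$ balls independently and uniformly into $m$ bins, and one more uniformly into a set $S$ of $s$ bins. Let $0<\varepsilon'\le3$ and $0<\delta'<1$. If $a\ge\frac{32\ln(2/\delta')}{\varepsilon'^2}\cdot\frac ms$, then the bin counts for any two choices of $S$ are $(\varepsilon',\delta')$-close.*

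With two bins, this compares $\mathrm{Bin}(a,\frac12)$ with $1+\mathrm{Bin}(a,\frac12)$. Their equal mixture is $\mathrm{Bin}(a+1,\frac12)$, so

$$\mathrm{Bin}(a,\tfrac12)\text{ and }\mathrm{Bin}(a+1,\tfrac12)\text{ are }(\varepsilon',\delta')\text{-close when }a\ge64\ln(2/\delta')/\varepsilon'^2.\tag{2}$$

A token in a rooted tree *climbs* as follows. At a non-root node, it stops with probability $1/2$ and otherwise moves to the parent. At the root, it stops.

> **Algorithm 1: Mechanism $\mathcal M^{\rm TT}$**
>
> *Public parameters:* a complete binary tree of depth $j<\Lambda$, with at least $k$ *ordinary* tokens on every leaf.
>
> *Input:* a leaf $\ell$ and a key $z$. Any two inputs are neighbors.
>
> 1. Put a *special* token on $\ell$, and give it a probe of $z$.
> 2. Give each ordinary token a blank probe.
> 3. Let all tokens climb independently.
> 4. Output the multiset of pairs (stopping node, probe).

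**Theorem 3.3.** *If $k\ge2200\Lambda^3/\varepsilon^2$, then $\mathcal M^{\rm TT}$ is $(\varepsilon,2^{-\Lambda})$-DP.*

*Proof.* Put $\varepsilon'=\varepsilon/(2\Lambda)$ and $\delta'=2^{-2\Lambda}$. Then (2) applies to every $a\ge k/4$.

A node of height $t$ has at least $2^tk$ ordinary tokens below it, and each stops there with probability at least $2^{-t-1}$. By a Chernoff bound, at least $k/4$ of them stop there, except with probability $e^{-k/16}\le\delta'$.

Let $H_t$ be the output when the special token carries a blank probe and starts at the height-$t$ ancestor of $\ell$.

*The true output and $H_0$ are $(\varepsilon',2\delta')$-close.* It suffices to consider a real special probe. Condition on all stopping nodes, and let $a$ ordinary tokens stop at the same node as the special one. Call a probe *inconsistent* if $\sigma\ne s(z[:i])$. The number of inconsistent probes at that node is $\mathrm{Bin}(a,\frac12)$ in the true output and $\mathrm{Bin}(a+1,\frac12)$ in $H_0$. Given this number, both outputs consist there of independent uniform inconsistent and consistent probes. Apply (2), and charge $\delta'$ for the event $a<k/4$.

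*For $t<j$, $H_t$ and $H_{t+1}$ are $(\varepsilon',2\delta')$-close.* Let $u$ be the height-$t$ ancestor of $\ell$. Condition on the moves made strictly below $u$, and let $a$ ordinary tokens reach $u$. The number $c$ of tokens that stop at $u$ is $\mathrm{Bin}(a+1,\frac12)$ in $H_t$ and $\mathrm{Bin}(a,\frac12)$ in $H_{t+1}$. In both cases, the remaining $a+1-c$ tokens continue from the parent of $u$ with blank probes. So the two outputs are the same randomized function of $c$, and (2) applies as before.

The distribution $H_j$ does not depend on the input. Any two inputs are therefore joined by at most $2\Lambda$ steps. Their outputs are $(\varepsilon,4e\Lambda\delta')$-close, and $4e\Lambda\delta'\le2^{-\Lambda}$ because $\Lambda\ge7$. ∎

### 3.3 Local randomizer

Let $L_0=C\Lambda^5/\varepsilon^2$ for a large absolute constant $C$, and assume $n\ge L_0$. Let $J\ge0$ be the largest integer for which

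$$L:=n/(2^{J+1}-1)\ge L_0.$$

Then $L\le3L_0$ and $J<\Lambda$. The rounds are numbered $0,\dots,J$.

Before round $j$, the transcript determines a complete binary tree of depth $j$. Each node has a *cell*, which is an interval of keys. The root's cell is $[2^h]$, and the cells of two siblings partition that of their parent.

> **Algorithm 2: Local Randomizer $\mathcal R^{\rm SM}$**
>
> 1. Form a key $z$. Choose round $j$ with probability $2^jL/n$, and wait for it.
> 2. Let a token climb from the depth-$j$ node whose cell contains $z$.
> 3. Send one message, consisting of the stopping node and a probe of $z$.

After round $j<J$, everyone splits each depth-$j$ cell $I=[a,b]$ by the following deterministic rule. Let $y_1,\dots,y_c$ be the round-$j$ probes labeled with its node, and put

$$\hat F(t)=\sum_{u=1}^c\mathrm{Est}(\mathbb I[\,\cdot<t],I,y_u).$$

Then $\hat F(a)=0$ and $\hat F(b+1)=c$. If $c>0$, binary search finds $t$ with $\hat F(t)<c/2\le\hat F(t+1)$, and the children receive $[a,t-1]$ and $[t,b]$. If $c=0$, they receive $\varnothing$ and $I$.

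**Lemma 3.4 (Balance).** *On every dataset, the following hold except with probability $3\cdot2^{-\Lambda}$:*

1. *in each round, each node labels at most $3L$ messages;*
2. *each depth-$j$ cell contains the keys of at least $L/8+1$ users who send blank probes in round $j$.*

*Proof.* Draw all private coins in advance. A user has *type* $(j,d)$ if it chooses round $j$ and its token stops at depth $d$. Types are independent of each other and of the keys. For $d\le j$, type $(j,d)$ has probability $p_d$, where $p_0=L/n$ and $p_d=2^{d-1}L/n$ for $d\ge1$.

Let $n(I)$ be the number of all $n$ keys that lie in $I$. Each of the following events fails with probability at most $2^{-\Lambda}$.

- The keys are distinct.
- For every interval and type, the number of users of that type in the interval is within $O(\sqrt{\Lambda\mu}+\Lambda)$ of its mean $\mu$ given the keys. The same holds for the blank users of every round. This follows from Chernoff bounds, since intervals cut out at most $n^2+1$ sets of keys.
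- At every split, each $\hat F(t)$ is within $O(\Lambda^{3/2}\sqrt c)$ of the number $F(t)$ of its $c$ keys below $t$. To see this, condition on the keys, the types, and the earlier rounds. Then apply Lemma 3.1 to at most $2^\Lambda$ cells and $2^h+1$ thresholds.

Assume all three events. We show by induction that a depth-$j$ cell $I$ satisfies

$$\Big(1-\frac1{2\Lambda}\Big)^j\le\frac{2^jn(I)}n\le\Big(1+\frac1{2\Lambda}\Big)^j.$$

Both bounds lie in $[\frac12,2]$. If they hold for $I$, then $\mu=p_jn(I)\in[L/4,2L]$. For the left child $I_0$, we have

$$c=\mu\pm O(\sqrt{\Lambda L}),\qquad F(t)=p_jn(I_0)\pm O(\sqrt{\Lambda L}).$$

The splitting rule and $F(t+1)\le F(t)+1$ give $F(t)=c/2\pm O(\Lambda^{3/2}\sqrt L)$. For large $C$, it follows that $|p_jn(I_0)-\mu/2|\le\mu/(4\Lambda)$. So each child holds $(1\pm\frac1{2\Lambda})n(I)/2$ keys, which completes the induction.

The counts in the first claim thus have $\mu\le2L$, and those in the second have $\mu\ge L/4$. The second event gives both claims. ∎

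**Lemma 3.5 (Privacy of $\mathcal R^{\rm SM}$).** *The transcript is $(\varepsilon,\delta)$-DP, even if the round chosen by every user is revealed.*

*Proof.* Let two datasets differ in user 1, and let $j$ be that user's round. Let $Z$ consist of all suffixes, all chosen rounds, the real-or-blank choices of users $2,\dots,n$, and the transcript before round $j$. User 1 has been silent so far, so $Z$ has the same distribution under both datasets.

Call $Z$ *covered* if every depth-$j$ cell contains at least $L/8$ blank round-$j$ users other than user 1. This does not depend on $x_1$. By Lemma 3.4, it fails with probability at most $3\cdot2^{-\Lambda}$.

Fix a covered $Z$. The round-$j$ messages of user 1 and the blank users form an instance of $\mathcal M^{\rm TT}$ with $k\ge L/8$. The other messages of that round and all later rounds can be generated from this output, $Z$, and $x_2,\dots,x_n$. Theorem 3.3 gives $(\varepsilon,4\cdot2^{-\Lambda})$-DP overall, and $4\cdot2^{-\Lambda}\le\delta$. ∎

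### 3.4 Analyzer

To answer $q$, the analyzer adds up $\mathrm{Est}(q,I_v,y)$ over all messages $(v,y)$, where $I_v$ is the cell of $v$. We call the resulting protocol $\mathcal P^{\rm SM}$.

**Lemma 3.6 (Accuracy of $\mathcal P^{\rm SM}$).** *The error is $O(\Lambda^3\sqrt L\,V(W))$.*

*Proof.* Fix a query and a round, and condition on the keys, the types, and the earlier rounds. Every sender's key lies in the cell that it names, so Lemma 3.1 applies. Cells of equal depth are disjoint. By (1) and Lemma 3.4, the messages of the round satisfy

$$\sum_{(v,y)}V(q;I_v)^2\le3L\Lambda\,V(W)^2.$$

The round therefore contributes error $O(\Lambda^2\sqrt L\,V(W))$, and there are at most $\Lambda$ rounds. The total failure probability is at most $3\cdot2^{-\Lambda}+|W|\Lambda2^{-8\Lambda}\le\beta$. ∎

Together, the last two lemmas give:

**Theorem 3.7.** *For every workload $W$ and $n\ge C\Lambda^5/\varepsilon^2$, $\mathcal P^{\rm SM}$ is a single-message protocol that is $(\varepsilon,\delta)$-DP when all users follow it. It uses $O(\log n)$ rounds and messages of $O(\Lambda^2)$ bits. Its error is $O(\Lambda^6V(W)/\varepsilon)$.*

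**Remark 1.** For smaller $n$, the data-independent answer $nq(0)$ has error at most $nV(W)$. So for constant $\varepsilon$, error $\tilde O(V(W))$ is achievable for all $n$. The same observation applies to Theorem 4.1 with $\rho=1/\Lambda$.

**Remark 2.** For the indicator of an interval, each $d_i$ has $O(1)$ nonzero entries. The tree is therefore built in $n\Lambda^{O(1)}$ time. A frequency or range query is nonconstant on at most $2\Lambda$ cells, and the other nodes can be handled through subtree message counts. The query time is $(\Lambda/\varepsilon)^{O(1)}$ with probability at least $1-\beta$.

## 4 The Protocol for Two Rounds

With a few extra messages, the whole tree can be learned at once, and dummies can supply the ordinary tokens. Fix $0<\rho\le1$ and a large absolute constant $C$. Put

$$M=\lceil C\Lambda^3/\varepsilon^2\rceil,\qquad p=\frac{\rho}{4hM},\qquad L=\frac{C(hM)^2}{\rho}.$$

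Assume $n\ge L$. Choose $J$ with $L\le n/2^J<2L$, and let $b$ be the power of two in $[pn,2pn)$.

**Round 1.** Each user joins a sample with probability $p$. For every $i\in\{1,\dots,h\}$, a sampled user sends $(i,g,g(z[:i]))$, where $g:[2^h]\to[b]$ is a fresh pairwise independent hash function. It also sends $M$ triples $(i,g,y)$ with fresh uniform $g$ and $y$.

For an $i$-bit prefix $w$, let $X(w)$ count the messages $(i,g,y)$ with $g(w)=y$. Let $\hat F(t)$ be the sum of $X$ over a decomposition of $[0,t)$ into at most $h$ dyadic blocks. The sample size $n_1$ is read off from the number of messages. For $0<a<2^J$, let $t_a$ be the least $t$ with $\hat F(t)\ge an_1/2^J$, or $2^h$ if there is none. These thresholds define the leaf cells of a complete binary tree of depth $J$.

**Round 2.** Every user performs steps 2 and 3 of Algorithm 2 at depth $J$. With probability $\rho/4$, it also picks a uniform leaf and sends two more messages. One is a *notice* naming the leaf. The other is the message of a dummy user that starts at this leaf and holds its smallest key (key 0 if the cell is empty).

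The analyzer adds up the estimates as in Section 3.4. For each notice, it subtracts the value of $q$ at the corresponding dummy key.

**Theorem 4.1.** *For every workload $W$ and $n\ge L=\Theta(\Lambda^8/(\varepsilon^4\rho))$, this two-round protocol is robustly $(\varepsilon,\delta)$-DP and has message number $1+\rho$. When all users follow it, its error is $O(\Lambda^6V(W)/(\varepsilon^2\sqrt\rho))$.*

*Proof.* The message number is $ph(M+1)+1+\rho/2\le1+\rho$.

*Privacy.* Fix the suffixes and an honest target user. Except with probability $2^{-\Lambda}$, at least $pn/4$ other honest users are sampled. Each level then has at least $Mb/8$ uniform messages. By Fact 3.2 with $m/s=b$, each level is $(\varepsilon/(2h),2^{-2\Lambda})$-DP. So round 1 is $(\varepsilon/2,2\cdot2^{-\Lambda})$-DP.

Now fix any outcome of round 1. Each leaf expects at least $\rho L/20$ blank dummies from the other honest users. Except with probability $2^{-\Lambda}$, every leaf gets at least $\rho L/40$. Condition on the dummies' leaves and their real-or-blank choices, and apply Theorem 3.3 with $\varepsilon/2$. All other messages, including malicious ones, can be added by post-processing. Composing the two rounds gives $(\varepsilon,\delta)$-DP.

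*Accuracy.* The keys are distinct except with probability $2^{-\Lambda}$. By Chernoff and union bounds, each of the following adds at most $2^{-\Lambda}$ to the failure probability:

- $pn/2\le n_1\le2pn$;
- every interval with at least $13L$ keys has more than $6pL$ sampled keys;
- every $X(w)$ exceeds the sampled count of $w$ by between $0$ and $8M$ (given the sample, the mean excess is at most $4M$).

So $\hat F$ overestimates sampled ranks by at most $8hM$, and each leaf has $n_1/2^J\pm(8hM+1)$ sampled keys. Since $pL=ChM/4$, this number is between $1$ and $6pL$. Every leaf is therefore nonempty and holds at most $13L$ keys.

Except with a further probability $2\cdot2^{-\Lambda}$, at most $14L$ tokens start at each leaf and at most $28L$ stop at each node. Lemma 3.1 and (1) now give error $O(\Lambda^2\sqrt L\,V(W))$ for all queries, with total failure probability below $\beta$. ∎

## 5 Lower Bounds for Linear Queries

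### 5.1 From orderings to packings

For a distribution $\mu$ on $W$, let $d_\mu(x,y)^2=\mathbb E_{q\sim\mu}(q(x)-q(y))^2$. Define

$$\Phi=\max_{\mu}\ \max_{S\subseteq[B],\,|S|\ge2}\ |S|\cdot\min_{x\ne y\in S}d_\mu(x,y)^2.$$

We assume $\Phi>0$, since otherwise every query is constant.

**Lemma 5.1.** $V(W)=O\big(\sqrt\Phi\,\log(B|W|)\big)$.

*Proof.* We build a rooted tree on $[B]$. Initially all elements are active and every query has weight 1.

A phase that starts with $a\ge2$ active elements performs $\lceil a/4\rceil$ steps. In each step, let $\mu$ be proportional to the weights. Take the $d_\mu$-closest pair $x,y$ among the active elements not yet used in this phase. Make $y$ a child of $x$, deactivate $y$, and multiply the weight of each $q$ by $1+(q(x)-q(y))^2/\Phi$.

More than $a/2$ elements are available at every step, so $d_\mu(x,y)^2\le2\Phi/a$. The total weight thus grows by a factor of at most $1+2/a$ per step, and at most $e$ per phase. One active element remains after $H\le\log_{4/3}B$ phases, and the tree has depth at most $H$.

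Taking $|S|=2$ in the definition of $\Phi$ shows that $(q(x)-q(y))^2\le\Phi$ always. Since $1+u\ge e^{u/2}$ on $[0,1]$, and no weight exceeds $|W|e^H$, every $q$ satisfies

$$\sum_{\text{edges }xy}(q(x)-q(y))^2\le2\Phi(\ln|W|+H).$$

Order $[B]$ by a preorder traversal, and take any increasing sequence. The tree path between two consecutive terms has at most $2H$ edges. Each edge lies on at most two of these paths, because subtrees are intervals in preorder. Cauchy–Schwarz gives $V(q)^2\le8H\Phi(\ln|W|+H)$. ∎

### 5.2 Resampling the inputs

Fix $\mu$ and a set $S$ of $N$ elements with pairwise distances at least $\lambda$. Draw the inputs independently from a distribution $P$ on $S$. Let $A_i$ be the *record* of what user $i$ sends in each round. The records $A=(A_1,\dots,A_n)$ determine the transcript $T$.

Let $f_T(a\mid x)$ be the probability that the users' program produces record $a$ when it has input $x$ and is fed $T$. The joint probability of the inputs and records is $\prod_iP(x_i)f_T(A_i\mid x_i)$. So given $A$, the inputs are independent, with posteriors

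$$\pi_i(x)\propto P(x)f_T(A_i\mid x).$$

Independently draw $x_i'\sim\pi_i$, and let $K=|\{i:x_i\ne x_i'\}|$.

**Lemma 5.2.** *If the protocol has error $\alpha$ and $\Pr[K\ge k]>24\beta$, then $\alpha^2\ge k\lambda^2/8$.*

*Proof.* Let $\Delta_i=(q(x_i)-q(x_i'))_{q\in W}\in L_2(\mu)$. Each of the two datasets has the same joint distribution with the answers. Hence $\|\sum_i\Delta_i\|\le2\alpha$ except with probability $2\beta$.

Swapping $x_i$ with $x_i'$ preserves the joint distribution and $K$. We may therefore multiply the $\Delta_i$ by independent uniform signs $\xi_i$. For fixed $\Delta_i$, the variable $Z=\|\sum_i\xi_i\Delta_i\|^2$ satisfies $\mathbb EZ\ge K\lambda^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge K\lambda^2/2$ with probability at least $1/12$. Overall, $Z\ge k\lambda^2/2$ with probability more than $2\beta$, so $4\alpha^2\ge k\lambda^2/2$. ∎

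**Theorem 5.3.** *Let $0<\gamma\le1$ and $\delta,\beta\le\gamma/200$. For every workload $W$ there is an $n\le B$ such that every $(\varepsilon,\delta)$-DP protocol for $n$ users with message number $2-\gamma$, and any number of rounds, has error*

$$\Omega\big(\gamma V(W)/\log(B|W|)\big).$$

*Proof.* We first show that

$$1\le n\le\gamma N/100\quad\Longrightarrow\quad\alpha^2\ge\gamma n\lambda^2/64.\tag{3}$$

Let $P$ be uniform on $S$. Let $G(T,a)$ maximize $f_T(a\mid x)$ over $x\in S$, with ties broken by a fixed rule. Let $\mathcal L(T)$ list $G(T,a)$ for the empty record and for every record consisting of one message of $T$ in its round. Then $\mathbb E|\mathcal L(T)|\le3n$.

If user 1 ran on a fresh sample in place of $x_1$, the list would contain $x_1$ with probability at most $3n/N$. By privacy,

$$\Pr[x_1\in\mathcal L(T)]\le3en/N+\delta\le\gamma/4.$$

By symmetry and Markov's inequality, user 1 sends at most one message with probability at least $\gamma/2$. In that case $G(T,A_1)$, which is a mode of $\pi_1$, is on the list. Thus

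$$\Pr[x_1\ne x_1']=\mathbb E\Big[1-\sum_x\pi_1(x)^2\Big]\ge\mathbb E\big[1-\max_x\pi_1(x)\big]=\Pr[x_1\ne G(T,A_1)]\ge\gamma/4.$$

So $\mathbb EK\ge\gamma n/4$. Since $K\le n$, we get $\Pr[K\ge\gamma n/8]\ge\gamma/8>24\beta$. Lemma 5.2 gives (3).

Now choose $\mu$ and $S$ with $N\lambda^2=\Phi$. If $\gamma N\ge100$, take $n=\lfloor\gamma N/100\rfloor$, and (3) gives $\alpha^2=\Omega(\gamma^2\Phi)$. Otherwise take $n=1$. Some query separates two inputs by at least $\lambda$, so $\alpha<\lambda/2$ would force $1-\beta\le e\beta+\delta$, which is false. Hence $\alpha^2\ge\lambda^2/4\ge\gamma\Phi/400$. In both cases, Lemma 5.1 completes the proof. ∎

For a single-message protocol, $T$ determines the multiset of records. So $\mathbb E[g_y\mid A]=\sum_i\pi_i(y)$ is a function of $T$, and

$$\mathbb E\,\mathrm{Var}(g_y\mid T)=\mathbb E\,\mathrm{Var}(g_y\mid A)=n\,\mathbb E\big[\pi_1(y)(1-\pi_1(y))\big].\tag{4}$$

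**Theorem 5.4.** *Let $n\ge B/\varepsilon^2$, $\delta\le1/(8n)$, and $\beta\le10^{-6}$. Every single-message $(\varepsilon,\delta)$-DP protocol for $W$, with any number of rounds, has error $\Omega\big(V(W)/(\varepsilon\log(B|W|))\big)$.*

*Proof.* Choose $\mu$ and $S$ with $N\lambda^2=\Phi$, and fix $x^*\in S$. Put $a=1/(64\varepsilon^2)$. Let $P$ give probability $a/n$ to each $y\in S\setminus\{x^*\}$, and the rest to $x^*$.

Fix such a $y$. Let $Y=\mathbb E[g_y\mid T]-a$ and $\tau^2=\mathbb EY^2$. Then $\mathbb EY=0$, $|Y|\le n$, and $\tau^2\le a$. The distribution of $T$ given $x_1=y$ is $(\varepsilon,\delta)$-close to its unconditional distribution. Treating the positive and negative parts of $Y$ separately gives

$$\mathbb E[Y\mid x_1=y]\le\sinh(\varepsilon)\,\mathbb E|Y|+2\delta n\le2\varepsilon\tau+\tfrac14\le\tfrac12.$$

Hence $\tau^2=\mathbb E[Yg_y]=a\,\mathbb E[Y\mid x_1=y]\le a/2$. Since $\mathrm{Var}(g_y)\ge3a/4$, we obtain $\mathbb E\,\mathrm{Var}(g_y\mid T)\ge a/4$.

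Put $\kappa=(N-1)a\ge1/64$. Summing (4) over $y$ gives $\mathbb EK\ge\kappa/4$. Also, $K$ is at most the number of entries other than $x^*$ in the two datasets, so $\mathbb EK^2\le4(\kappa^2+\kappa)\le260\kappa^2$. By Paley–Zygmund, $\Pr[K\ge\kappa/8]\ge1/16640>24\beta$. Lemma 5.2 gives $\alpha^2=\Omega(\Phi/\varepsilon^2)$, and Lemma 5.1 applies. ∎

**Corollary 5.5.** *Let each user hold a pair from $[k]^2$, and let the task be to estimate the histograms of both coordinates. Fix a constant $\gamma\in(0,1]$, and let $\delta,\beta\le\gamma/200$ and $k\ge\sqrt{100n/\gamma}$. Every $(\varepsilon,\delta)$-DP protocol with message number $2-\gamma$ has error $\Omega(n^{1/4})$.*

*Proof.* Restrict the domain so that $k=\lceil\sqrt{100n/\gamma}\rceil$, and let $\mu$ be uniform on the $2k$ queries. The $k^2$ inputs have pairwise squared distance at least $1/k$. Apply (3). ∎

Running the protocol of [17] twice solves this problem with $2+o(1)$ messages and error $\tilde O(1)$. So the budget $2-\gamma$ in Theorem 5.3 cannot be raised to any constant above 2.

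## 6 Lower Bounds for Frequency Estimation

### 6.1 The number of rounds

A single-message protocol is *batched* if each user draws its round from a fixed distribution, independently of its input, and the protocol stays $(\varepsilon,\delta)$-DP when these choices are revealed. By Lemma 3.5, $\mathcal P^{\rm SM}$ is batched.

**Theorem 6.1.** *Let $B\ge n$, $\delta\le1/(8n)$, and $\beta\le n^{-2}$. The error $\alpha$ of every batched $r$-round frequency estimation protocol satisfies $\alpha+1=\Omega(n^{1/(4r)})$.*

*Proof.* After clipping the answers to $[0,n]$, each has mean squared error at most $v=\alpha^2+1$. Put $N=\lceil2000v\rceil$. We may assume $N<n$ and $n^{1/r}\ge2$, since otherwise the bound is immediate.

Let $n_j$ be the expected size of round $j\in\{1,\dots,r\}$. Let $s_j=\max\{1,n_1+\dots+n_j\}$, so that $s_0=1$ and $s_r=n$. Some $j$ has $s_j\ge n^{1/r}s_{j-1}$, and then $n_j\ge n^{1/r}s_{j-1}/2\ge1$. Put $\theta=1/(10s_{j-1})$. Let $P(0)=1-\theta$, and let $P(y)=\theta/N$ for $y=1,\dots,N$.

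Condition throughout on user 1 choosing round $j$. By (4),

$$\mathbb E[\pi_1(y)(1-\pi_1(y))]\le v/n_j\qquad\text{for all }y.\tag{5}$$

The history before round $j$ is independent of $x_1$. Given the history, let $R_y$ be the distribution of a round-$j$ message on input $y$. Let $F_y=\{m:R_y(m)>100n_jR_0(m)\}$, so that $R_0(F_y)\le1/(100n_j)$.

We claim that $\mathbb ER_y(F_y)\le0.3$. On the all-zero dataset, some round-$j$ message lies in $F_y$ with probability at most $(1+n_j)/(100n_j)\le0.02$. Now change $x_1$ to $y$. Our conditioning event is revealed and has probability $n_j/n$. So privacy bounds $\mathbb ER_y(F_y)$ by $0.02e+\delta n/n_j\le0.2$ when the other users hold 0. Drawing their inputs from $P$ changes the history by at most $\theta s_{j-1}=0.1$ in total variation. This proves the claim.

Let $G_y$ be the set of messages for which the mode of $\pi_1$ is $y$, and let $G=\bigcup_{y\ne0}G_y$. On $G$ we have $\pi_1(0)\le1/2$, so (5) gives $(1-\theta)\,\mathbb ER_0(G)\le2v/n_j$. The probability that $x_1$ is nonzero and equals the mode is therefore

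$$\frac\theta N\sum_{y\ne0}\mathbb ER_y(G_y)\le\frac\theta N\big(100n_j\,\mathbb ER_0(G)+0.3N\big)\le\theta\Big(\frac{400v}N+0.3\Big)\le\frac\theta2.$$

So the mode is wrong with probability at least $\theta/2$. Summing (5) over $y$ bounds the same probability by $(N+1)v/n_j$. Hence $(N+1)v\ge n^{1/r}/40$, which gives $v^2=\Omega(n^{1/r})$. ∎

### 6.2 The number of messages in one round

Fix a constant $c>0$. Assume that $\delta,\beta\le n^{-c}$, that $B\ge n$, and that $n$ is large. Constants in this subsection may depend on $c$.

Let $\mathcal R(x)$ be the random multiset that a one-round protocol sends on input $x$. The *overlap* of two distributions is one minus their total variation distance.

**Lemma 6.2.** *Suppose the protocol has error $\alpha\ge\ln n$. For every $x$ and every distribution $P'$ on $[B]\setminus\{x\}$, the overlap $\omega$ of $\mathcal R(x)$ and $\mathcal R(P')$ is $O(\alpha^2/(n\ln n))$.*

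*Proof.* We may assume $n\omega\ge64\alpha$. Give each user input $x$ with probability $1/2$, and otherwise a sample from $P'$. We can generate the bit $\mathbb I[x_i=x]$ and the user's output so that, with probability $\omega$, the user is *ambiguous*. Its output then comes from the common part of the two distributions, and its bit is an independent fair coin.

Reveal all outputs, the set of ambiguous users, and the bits of the others. With probability at least $1/2$, there are $k\ge n\omega/2$ ambiguous users. Then $g_x$ is a known number plus $\mathrm{Bin}(k,\frac12)$.

Any answer errs by more than $\alpha$ on one of the two tails beyond $k/2\pm\alpha$. Since $\alpha\le k/32$, the standard lower bound on binomial tails gives each tail probability $\exp(-O(1+\alpha^2/k))$. So $n^{-c}\ge\exp(-O(1+\alpha^2/(n\omega)))$, as required. ∎

**Theorem 6.3.** *Under these assumptions, there are constants $c_1,\rho_0>0$ such that the following holds for $\sqrt{\ln n/n}\le\rho\le\rho_0$. Every one-round $(\varepsilon,\delta)$-DP frequency estimation protocol with message number $1+\rho$ has error greater than $c_1\ln n/\sqrt\rho$.*

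*Proof.* Take $\rho_0=\min\{c_1^2,1/1200\}$, and suppose the protocol has error $c_1\ln n/\sqrt\rho$. By Lemma 6.2, every overlap considered there is

$$O\big(c_1^2\ln n/(\rho n)\big),\tag{6}$$

which is at most $\rho$ for small $c_1$. We will exhibit a larger overlap.

*Most outputs are single messages.* At most one input sends nothing with probability above $\rho$, since two such inputs would overlap too much. Discard it. For the others, let $S_x(m)=\Pr[\mathcal R(x)=\{m\}]$, and let $\nu_x(m)$ be the expected multiplicity of $m$ in $\mathcal R(x)$. We have $\mathbb E(|\mathcal R(x)|-1)^+\le2\rho$. So $S_x$ has mass at least $1-3\rho$, and $\nu_x-S_x\ge0$ has mass at most $4\rho$.

*Privacy requires many covering messages.* Put $t=\lfloor\frac c2\ln n\rfloor$ and $\eta=1/200$. We claim that for all inputs $x,y$ and sets of messages $F$,

$$S_y(F)\ge1-\eta\quad\Longrightarrow\quad\nu_x(F)\ge t/(4n).$$

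Suppose that $t$ users hold $y$ and the rest hold $x$. Then $F$ receives at most $t/2$ messages with probability at most $(2\sqrt\eta)^t$. By group privacy, this probability is at most $e^t((2\sqrt\eta)^t+t\delta)\le1/2$ when everyone holds $x$. The claim follows.

The set $F=\{m:S_y(m)>(8n/t)\nu_x(m)\}$ has $\nu_x(F)\le t/(8n)$, so $S_y(F)<1-\eta$. Thus the inequality $S_y\le(8n/t)\nu_x$ holds on a set of $S_y$-mass at least $\eta-3\rho\ge1/400$.

*The cover has small mass.* Fix 800 distinct inputs $u_1,\dots,u_{800}$. For any $y$, the 800 sets just obtained have total $S_y$-mass at least 2. So the messages lying in at least two of them have $S_y$-mass at least $1/800$. Let $S_y'$ be the restriction of $S_y$ to these messages. Then

$$S_y'\le\frac{8n}t\sum_{i<i'}\min(\nu_{u_i},\nu_{u_{i'}}).$$

Each minimum has mass at most $\rho+8\rho$. The right side does not depend on $y$, so

$$\sum_m\max_yS_y'(m)\le b:=72\cdot800^2\rho n/t.$$

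*Some input has a large overlap.* Take $N=\lceil1600b\rceil=\Theta(\rho n/\ln n)$ inputs, which is possible for large $n$. With $y$ and $y'$ ranging over them, every message $m$ satisfies

$$\sum_y\min\Big(S_y'(m),\sum_{y'\ne y}S_{y'}'(m)\Big)\ge\sum_yS_y'(m)-\max_yS_y'(m).$$

Summed over $m$, the right side is at least $N/800-b\ge N/1600$. So some $y$ contributes at least $1/1600$ on the left. Let $P'$ be uniform on the other $N-1$ inputs. The overlap of $\mathcal R(y)$ and $\mathcal R(P')$ is then at least $1/(1600N)=\Omega(\ln n/(\rho n))$. This contradicts (6) for small $c_1$. ∎

**Remark.** For constant $\varepsilon$ and polynomial $B$, $1/\delta$, and $1/\beta$, the large-domain protocol of [17] with $\Theta(\rho n/\log n)$ hash buckets matches this bound. Since $\rho$ can always be enlarged, the theorem also shows that message number $1+o(1)$ forces error $\omega(\log n)$ in one round.

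## 7 Open Problems

Our characterization concerns the worst population size, or large populations in the single-message case. What is the optimal error of a workload at a given $n\ll B$? It would also be interesting to find the parameter that replaces $V(W)$ for two or more messages.

Three more technical questions remain. (1) Theorem 6.1 assumes that the batch of each user may be revealed. How many rounds are needed if it stays hidden? (2) Our lower bounds assume that all users run the same program with private coins. How do they change if programs may depend on the user's identity? (3) How far can the factor $\Lambda^6$ be reduced?
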